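# The Price of Never Pulling an Eliminated Arm in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study structured bandit strategies that pull an arm only while it is optimal for some model in the confidence set. For finite structures with Gaussian rewards, we determine the best asymptotic regret of such strategies. With a known horizon, it is the value of the Graves–Lai program under a constraint on the order in which arms are pulled. For anytime strategies, and all but countably many confidence levels, it is the least average cost of an exploration schedule that is periodic in $\log\log t$. In both cases we prove a lower bound and give a matching algorithm. Each of three requirements can cost an unbounded factor: avoiding eliminated arms, not knowing the horizon, and having pull counts that converge on the $\log t$ scale. Finally, while the Graves–Lai constant is the value of a linear program, the known-horizon constant is NP-hard to approximate and the anytime constant is PSPACE-hard to approximate.

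## 1 Introduction

In a stochastic multi-armed bandit (Lai and Robbins, 1985), a learner repeatedly pulls one of finitely many arms and competes with the best one. The problem is *structured* when the vector of mean rewards is known to lie in a given set of models. A pull of one arm can then provide evidence against another.

The best asymptotic regret in this setting is the value of a linear program (Agrawal et al., 1989; Graves and Lai, 1997). Several algorithms attain it, exactly or up to a constant factor (Combes et al., 2017; Degenne et al., 2020; Van Parys and Golrezaei, 2020; Jun and Zhang, 2020). They may pull an arm for its information even when the data have already ruled it out.

A second family never does so. It includes structured UCB (SUCB; Azar et al., 2013; Lattimore and Munos, 2014) and structured arm elimination (SAE; Tirinzoni et al., 2020). We call its members *elimination strategies*. The restriction is also of interest in itself, since it resembles the equipoise requirement in clinical trials (Freedman, 1987). SUCB and SAE are known to be order-optimal in certain worst-case structures, and Lattimore and Szepesvári (2017) gave an example in which optimism is arbitrarily suboptimal. To our knowledge, the best regret achievable within the family has not been studied.

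Two observations of Tirinzoni et al. (2020) suggest that this is a scheduling problem. First, an informative arm can be eliminated before it has been used against other arms, so the order of pulls matters. Second, their bound for SAE credits the information of all arms that are still active when arm $i$ is discarded, whereas their anytime bound credits only $i$ and the optimal arm. They attribute the difference to complications in the analysis. We ask what the best order of pulls achieves, and whether it can be achieved without knowing the horizon.

We obtain the following results. **1)** For a known horizon, we identify the optimal coefficient of $\log n$ in every finite structure, with one algorithm attaining it at all models. It can be arbitrarily smaller than the coefficients of both SUCB and SAE. **2)** We characterize the optimal anytime coefficient through periodic schedules. It follows that no anytime elimination strategy satisfies the known-horizon bound of SAE. **3)** We exhibit structures in which every near-optimal anytime elimination strategy must oscillate forever, so that tracking a fixed allocation is arbitrarily suboptimal. **4)** We show that the two coefficients are respectively NP-hard and PSPACE-hard to approximate.

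## 2 Preliminaries

We mostly use the notation of Tirinzoni et al. (2020). There are $K$ arms and a finite structure $\Theta$ of models with distinct mean vectors. In model $\theta$, arm $i$ has reward distribution $\mathcal N(\mu_i(\theta),1/2)$, and the optimal arm $i^*(\theta)$ is unique. We write $\Theta_i^*$ for the set of models in which $i$ is optimal. We assume that no $\Theta_i^*$ is empty, since an elimination strategy could not pull such an arm.

The true model is $\theta^*\in\Theta$, with optimal arm $i^*$ and sub-optimality gaps $\Delta_i$. The model gaps are $\Gamma_i(\theta):=|\mu_i(\theta)-\mu_i(\theta^*)|$. We denote by $I_t$ the arm pulled in round $t$, by $T(t)$ the vector of pull counts after that round, and by $\hat\mu_{i,t}$ the empirical means. The regret is $R_n:=\mathbb E\langle\Delta,T(n)\rangle$. A strategy may depend on the horizon $n$. It is *consistent* if $R_n=o(n^a)$ for all $a>0$ and all $\theta^*\in\Theta$.

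**Elimination strategies.** Let $\|\cdot\|$ be either the maximum norm, which gives the confidence boxes of SUCB and SAE, or the sum norm, which gives ellipsoids. All results hold for both. Given thresholds $\ell_t$, let

$$
Z_t(\theta):=\Big\|\big(T_j(t-1)(\hat\mu_{j,t-1}-\mu_j(\theta))^2\big)_j\Big\|,\qquad
\tilde\Theta_t:=\{\theta\in\Theta:Z_t(\theta)<\ell_t\}.
$$

If this set is empty, we replace it by the minimizers of $Z_t$. An arm is *active* in round $t$ if it is optimal for some model in $\tilde\Theta_t$.

**Definition 1.** An *elimination strategy of level $\alpha$* pulls only active arms, for some deterministic thresholds with $\max_{t\le n}\ell_t\le(\alpha+o(1))\log n$. It is *anytime* if neither the strategy nor the thresholds depend on $n$.

Level $\alpha$ corresponds to a failure probability of roughly $n^{-\alpha}$, and we take $\alpha>1$ throughout. Phased algorithms refresh their active sets with a delay. Our lower bounds apply to them with a larger finite level (Remark 1 in App. A).

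**The unrestricted optimum.** An *allocation* is a vector $x\in\mathbb R_+^K$ with $x_{i^*}=0$. We write $N(t)$ for $T(t)$ with its $i^*$ coordinate set to zero. The *confusing* models are

$$
\Lambda=\Lambda(\theta^*):=\{\theta\in\Theta: i^*(\theta)\ne i^*,\ \Gamma_{i^*}(\theta)=0\}.
$$

Let $\mathrm{KL}(x,\theta):=\sum_jx_j\Gamma_j^2(\theta)$ and $G(x):=\min_{\theta\in\Lambda}\mathrm{KL}(x,\theta)$. The Graves–Lai constant, which is the optimal coefficient of $\log n$ among all consistent strategies, is

$$
C:=\min\{\langle\Delta,x\rangle: G(x)\ge1\}.
$$

We measure the evidence against a model and against an arm by

$$
D(x,\theta):=\big\|(x_j\Gamma_j^2(\theta))_j\big\|,\qquad
D_i(x):=\min_{\theta\in\Theta_i^*}D(x,\theta),\qquad
D_i^\circ(x):=\min_{\theta\in\Theta_i^*\cap\Lambda}D(x,\theta).
$$

An empty minimum is $+\infty$. When finite, these functions and $G$ are nondecreasing, positively homogeneous and Lipschitz in $x$. If $\Lambda=\emptyset$, we set all regret coefficients below to zero.

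## 3 Scheduled Arm Elimination

Suppose that arms are pulled one after another, each in a single block. An arm has to stay active until the end of its own block, so only that block and the earlier ones can eliminate it.

**Definition 2.** An allocation $x$ is *$\alpha$-orderable* if there is a list $i_1,\dots,i_m$ of distinct sub-optimal arms, containing the support of $x$, such that

$$
D_{i_k}(x^{(k)})\le\alpha\qquad(k=1,\dots,m).
$$

Here $x^{(k)}$ equals $x$ on $i_1,\dots,i_k$ and is zero elsewhere. We set

$$
H_\alpha:=\min\{\langle\Delta,x\rangle: G(x)\ge1,\ x\text{ is }\alpha\text{-orderable}\}.
$$

This program is feasible. Go through the sub-optimal arms in any order, and raise $x_i$ just enough that $\mathrm{KL}(x,\theta)\ge1$ on $\Theta_i^*\cap\Lambda$. An arm that is raised has $D_i\le1$ at the end of its turn.

Our algorithm takes a *plan* for each model. A plan is a sequence of target allocations $0=z^0\le z^1\le\cdots$ with release dates $r_1\le r_2\le\cdots$. The algorithm also takes a clock $s_t$, and uses

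$$
\ell_t:=\alpha s_t+s_t^{3/4},\qquad \sigma_t:=s_t+2s_t^{2/3}.
$$

Target $k$ is *due* in round $t$ if $r_k\le\sigma_t$. We write $\mathcal L_t(\theta,\theta')$ for the log-likelihood ratio of $\theta$ against $\theta'$ after round $t$.

> **Algorithm 1: Scheduled Arm Elimination**
>
> 1. *Warm-up.* Pull each arm $q:=\lceil\sqrt{s_0}\rceil$ times. Let $\hat\theta$ be a model nearest to the empirical means, and load its plan.
> 2. *Exploration.* In each later round $t$, if some due target is not yet met, take the first such target $z^k$ and pull an arm with $T_i(t-1)<z_i^k$.
> 3. *Exploitation.* Otherwise, test that $\hat\theta\in\tilde\Theta_t$ and that $\mathcal L_{t-1}(\hat\theta,\theta)\ge s_t+s_t^{2/3}$ for all $\theta\in\Lambda(\hat\theta)$. If so, pull $i^*(\hat\theta)$.
> 4. *Recovery.* As soon as the test fails or a requested arm is inactive, abandon steps 1–3. In that round and all later ones, pull the active arm maximizing $\hat\mu_{i,t-1}+\sqrt{\ell_t/T_i(t-1)}$.

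For a known horizon, we use $s_t:=\log n$. The plan of a model is $z^k:=\sigma_nx^{(k)}$ and $r_k:=0$, where $x$ attains $H_\alpha$ for that model.

The use of a warm-up, a planned phase and a recovery phase follows Lattimore and Szepesvári (2017). Running UCB on the active arms is an idea of Gupta et al. (2020). The new ingredient is the choice of plans.

### 3.1 Examples

The following structure is modeled on the informative-arm examples of Lattimore and Szepesvári (2017) and Tirinzoni et al. (2020). Let $\epsilon\le0.01$ and $\{a,b\}=\{1/2,1/50\}$.

| | arm 1 | arm 2 | arm 3 |
|---|---|---|---|
| $\theta^*$ | $0$ | $-0.01$ | $-\epsilon$ |
| $\theta_2$ | $-a$ | $-0.01$ | $-a$ |
| $\theta_3$ | $0$ | $-0.01-b$ | $\epsilon$ |

Here $\Lambda=\{\theta_3\}$ and $G(x)=b^2x_2+4\epsilon^2x_3$. Rejecting $\theta_3$ costs $0.01/b^2\le25$ with arm 2 and $1/(4\epsilon)$ with arm 3. Arm 2 gives no evidence against itself, so it can be pulled first. Hence $H_\alpha=C\le25$.

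Take $(a,b)=(1/2,1/50)$, and run SAE with margin parameter 3, so that its threshold is $9\log n$. After two round-robin phases, arm 1 has about $64\log n$ pulls. Since $64a^2>9$, arm 2 is discarded with probability tending to one. By then it has supplied only about $64b^2\log n<0.03\log n$ units of information. Arm 3 must supply the rest (Lemma 2), and SAE suffers regret at least $(\log n)/(5\epsilon)$ for large $n$. We return to the other choice of $(a,b)$ in Section 4.

### 3.2 Regret Analysis

**Theorem 1.** *For every $\theta^*\in\Theta$, every consistent elimination strategy of level $\alpha$ satisfies*

$$
\liminf_{n\to\infty}\frac{R_n}{\log n}\ge H_\alpha .
$$

*Algorithm 1 is an elimination strategy of level $\alpha$, and it satisfies $R_n/\log n\to H_\alpha$ for every $\theta^*\in\Theta$.*

The proof is in App. B. The lower bound sorts the arms by the time of their last pull, which shows that interleaving never helps.

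### 3.3 Discussion

Tirinzoni et al. (2020) ask whether confidence-based strategies can attain the Graves–Lai pull counts. For strategies that pull only active arms, Theorem 1 gives an exact asymptotic answer: $C$ is attainable if and only if some optimal solution of the Graves–Lai program is $\alpha$-orderable. For a fixed structure, this holds once $\alpha$ is large enough. Section 5 shows that no level suffices for all structures, even with twelve arms.

## 4 Anytime Elimination and Cycles

An anytime strategy faces two further constraints. It pulls $i^*$ linearly often, so eventually only confusing models can keep a sub-optimal arm active. It must also keep collecting evidence as $\log t$ grows, and earlier pulls determine which arms are available for this purpose.

**Definition 3.** An *$\alpha$-cycle* is a sequence of allocations $x^0\le x^1\le\dots\le x^m=\rho x^0$, with $\rho>1$ and $G(x^0)>0$, such that

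$$
x_i^k>x_i^{k-1}\ \Longrightarrow\ D_i^\circ(x^k)\le\alpha\,G(x^{k-1}).
$$

Its cost is

$$
J:=\frac1{\log\rho}\sum_{k=1}^m\frac{\langle\Delta,x^k-x^{k-1}\rangle}{G(x^{k-1})}.
$$

We write $A_\alpha$ for the infimum of $J$ over $\alpha$-cycles, and $A_{\alpha+}:=\lim_{\beta\downarrow\alpha}A_\beta$.

A cycle extends to all $k\in\mathbb Z$ by $x^{k+m}:=\rho x^k$. Step $k$ is performed when $\log t$ reaches $G(x^{k-1})$, which is when the evidence collected so far stops being sufficient. One turn multiplies $\log t$ by $\rho$, so the schedule is periodic in $\log\log t$.

The anytime version of Algorithm 1 uses $s_t:=\log(t+t_0)$ for a constant $t_0$. For each model, we take an $\alpha$-cycle scaled so that $G(x^0)=1$. We draw $U$ uniformly from $[0,1]$ and set

$$
z^k:=\rho^Ux^k,\qquad r_k:=\rho^UG(x^{k-1})\qquad(k\ge1).
$$

Models with $\Lambda=\emptyset$ receive the empty plan. The random phase makes the expected regret depend on the average cost along the cycle.

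**Theorem 2.** *For every $\theta^*\in\Theta$, every consistent anytime elimination strategy of level $\alpha$ satisfies*

$$
\limsup_{n\to\infty}\frac{R_n}{\log n}\ge A_{\alpha+}.
$$

*Conversely, $A_\alpha$ is finite. For every $\epsilon>0$, the cycles and $t_0$ can be chosen so that Algorithm 1 is an anytime elimination strategy of level $\alpha$ with $\limsup_nR_n/\log n\le A_\alpha+\epsilon$ for every $\theta^*\in\Theta$.*

Since $A_\alpha$ is nonincreasing in $\alpha$, we have $A_{\alpha+}=A_\alpha$ for all but countably many levels. The proofs for this section are in App. C.

Consider again the structure of Section 3.1. Arm 2 is optimal in no confusing model, so cycles use only arm 3. As $u-1\ge\log u$, every cycle costs at least $1/(4\epsilon)$, and one-step cycles with $\rho\downarrow1$ approach this value. Hence $A_\alpha=1/(4\epsilon)$ at every level. In particular, SUCB pays at least this coefficient.

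Now take $(a,b)=(1/50,1/2)$. With margin parameter 3, the known-horizon bound of Tirinzoni et al. (2020, Theorem 3) credits arm 2 for discarding arm 3, and arm 1 for discarding arm 2. Its coefficient is a constant times $0.01/a^2+\epsilon/b^2\le26$, uniformly in $\epsilon$. No anytime elimination strategy can therefore satisfy that bound up to a universal constant. Their anytime bound (their Theorem 4) is of order $1/\epsilon$ here, which is the right order.

The usual way to attain an asymptotic lower bound is to track one allocation. Among elimination strategies, the relevant value is

$$
S_\alpha:=\inf\{\langle\Delta,x\rangle: G(x)\ge1,\ D_i^\circ(x)\le\alpha\text{ whenever }x_i>0\}.
$$

**Proposition 1.** *Consider a consistent anytime elimination strategy of level $\alpha$. If $N(n)/\log n$ converges in probability under $\theta^*$, possibly to a random limit, then $\liminf_nR_n/\log n\ge S_\alpha$.*

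Anytime strategies are a special case of Definition 1, so $C\le H_\alpha\le A_\alpha$. The one-step cycles $(x,\rho x)$ with $\rho\downarrow1$ give $A_{\alpha+}\le S_\alpha$.

## 5 Separations and Hardness

A single construction separates all four constants. A formula $\phi(y,y')$ in conjunctive normal form, with $y,y'\in\{0,1\}^d$, defines a directed graph on $\{0,1\}^d$ whose edges are its satisfying pairs. Loops count as cycles.

**Theorem 3.** *Fix $\alpha>1$. Given $\phi$ and integers $\beta>\alpha$ and $M\ge1$, one can construct a structure with $K=6d+6$ arms and rational means, together with a model $\theta^*$, such that $C\le K$ and:*

1. *If the graph has an edge, then $H_\alpha\le K$. Otherwise $H_\beta\ge MK$.*
2. *If the graph has a cycle, then $A_\alpha\le K$. Otherwise $A_\beta\ge MK$.*
3. *If the graph has no closed walk of length three, then $S_\beta\ge MK$.*

*The construction takes time polynomial in $d$, the length of $\phi$, $\log\beta$ and $\log M$.*

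In the construction (App. D), the recent pulls of three groups of arms store three vertices. Three further arms eliminate one another cyclically, in the manner of the competing species of May and Leonard (1975). To avoid one expensive arm, a strategy has to keep extending a walk in the graph.

**Corollary 1.** *For every $\alpha>1$, each of the ratios $H_\alpha/C$, $A_{\alpha+}/H_\alpha$ and $S_\alpha/A_\alpha$ is unbounded over structures with twelve arms.*

*Proof.* Take $d=1$ and, respectively, the formulas $y\wedge\neg y$, $\ y\wedge\neg y'$ and $(y\vee y')\wedge(\neg y\vee\neg y')$. ∎

By Proposition 1, the third ratio means that convergence of $N(n)/\log n$ can by itself cost an arbitrarily large factor.

**Corollary 2.** *For every $\alpha>1$, approximating $H_\alpha$ is NP-hard and approximating $A_\alpha$ is PSPACE-hard, even within a factor $2^{\mathrm{poly}(K)}$ and with the structure given as an explicit table of means.*

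*Proof.* Take $M=2^{\mathrm{poly}(K)}$ large enough. Deciding whether the graph has an edge is satisfiability. Deciding whether it has a cycle is periodic satisfiability, which is PSPACE-hard (Orlin, 1981).

We recall the reason. Given a deterministic polynomial-space machine and an input, let a vertex hold a configuration, a counter large enough to count all configurations, and the auxiliary variables needed for conjunctive normal form. An edge either performs one machine step and increments the counter without overflow, or leads from an accepting configuration to the initial one with counter zero. Every cycle uses an edge of the second kind, so a cycle exists exactly when the machine accepts. ∎

## 6 Discussion

Without restrictions, the optimal coefficient in a finite structure does not depend on the order of pulls or on knowledge of the horizon. Both matter once eliminated arms are forbidden. Corollary 2 also limits what explicit regret bounds can achieve: unless P = NP, no efficiently computable expression in the gaps describes the best elimination strategy up to a constant factor in all structures.

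Our results concern finite Gaussian structures and are asymptotic. The oscillations take place on the $\log\log t$ scale, and we do not claim that they are visible at practical horizons. We have not determined the anytime optimum at the discontinuities of $A_\alpha$, or whether one strategy attains it exactly. Finite-time versions and infinite structures also remain open.

## A Notation and Basic Estimates

We draw the noise of each arm in advance and use the same draws for all horizons. Let $W_j(m)$ be the sum of the first $m$ noise terms of arm $j$. By the law of the iterated logarithm,

$$
Y:=\max_j\sup_{m\ge1}\frac{W_j(m)^2}{m\log\log(m+16)}
$$

is almost surely finite. Let $\nu_t:=KY\log\log(t+16)$, so that $Z_t(\theta^*)\le\nu_t$. The triangle inequality gives

$$
\Big|\sqrt{Z_t(\theta)}-\sqrt{D(T(t-1),\theta)}\Big|\le\sqrt{\nu_t}.\tag{1}
$$

Moreover, $\mathcal L_t(\theta^*,\theta)=\mathrm{KL}(T(t),\theta)+2\sum_j(\mu_j(\theta^*)-\mu_j(\theta))W_j(T_j(t))$. By the Cauchy–Schwarz inequality,

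$$
\big|\mathcal L_t(\theta^*,\theta)-\mathrm{KL}(T(t),\theta)\big|\le2\sqrt{\nu_t\,\mathrm{KL}(T(t),\theta)}.\tag{2}
$$

Neither $G$ nor $D_i^\circ$ depends on the $i^*$ coordinate. In the lower bounds we assume $\Lambda\neq\emptyset$, as they are otherwise trivial.

We first translate Definition 1 into a constraint on pull counts.

**Lemma 1.** *Consider an elimination strategy of level $\alpha$, and let $\beta>\alpha$. The following hold almost surely.*

*(a) For all large $n$ and all $t\le n$, $D_{I_t}(T(t))\le\beta\log n$.*

*(b) If the strategy is anytime and consistent, then for all large $t$ and all $i\ne i^*$,*

$$
I_t=i\ \Longrightarrow\ D_i^\circ(N(t))\le\beta\log t,\qquad\text{and}\qquad N_i(t)\le\frac{\beta\log t}{\Delta_i^2}.
$$

*Proof.* Some $\theta\in\Theta_{I_t}^*$ has $Z_t(\theta)\le\max\{\ell_t,\nu_t\}$. One more pull changes $D(\cdot,\theta)$ by $O(1)$, so (a) follows from (1).

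For (b), consistency and Markov's inequality make $\mathbb P\{T_{i^*}(2^k)<2^{k-1}\}$ summable in $k$. Hence, almost surely, $T_{i^*}(t)\ge t/4$ for all large $t$. For $\theta\in\Theta_i^*\setminus\Lambda$, the quantity $D(T(t),\theta)$ then grows linearly. Applying (a) with $n=t$ gives the implication.

Every $\theta\in\Theta_i^*\cap\Lambda$ has $\Gamma_i(\theta)>\Delta_i$. The bound on $N_i(t)$ follows by applying the implication at the latest pull of $i$, and it is trivial if $i$ is pulled finitely often. ∎

The next lemma is the change-of-measure argument of Lai and Robbins (1985), in the form that we need.

**Lemma 2.** *For every consistent strategy and $\delta\in(0,1)$, $\mathbb P\{G(N(n))<(1-\delta)\log n\}\to0$.*

*Proof.* Fix $\theta\in\Lambda$ and let $F:=\{\mathcal L_n(\theta^*,\theta)\le(1-\delta/2)\log n,\ T_{i^*}(n)>n/2\}$. By consistency under $\theta$,

$$
\mathbb P_{\theta^*}(F)\le n^{1-\delta/2}\,\mathbb P_\theta\{T_{i^*}(n)>n/2\}\to0.
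$$

By (2) and consistency under $\theta^*$, the event $\{\mathrm{KL}(T(n),\theta)<(1-\delta)\log n\}\setminus F$ also has vanishing probability. A union bound over $\Lambda$ concludes. ∎

We also need a deviation bound of a standard type (see Magureanu et al., 2014).

**Lemma 3.** *There are $\gamma>1$ and $c$, depending only on $K$ and $\alpha$, such that $\mathbb P\{Z_t(\theta^*)\ge\alpha s\}\le ce^{-\gamma s}$ for every strategy, every $s\ge1$ and every $t\le e^s$.*

*Proof.* Choose $\eta>0$ with $(1-\eta^2)\alpha>1$. Write $T_j=T_j(t-1)$ and $v_j=W_j(T_j)/T_j$, with $v_j=0$ if $T_j=0$. For fixed $w\in\mathbb R^K$, the variable

$$
M_w:=\exp\sum_j\big(2w_jW_j(T_j)-w_j^2T_j\big)=\exp\sum_jT_j\big(v_j^2-(w_j-v_j)^2\big)
$$

is a likelihood ratio and has mean one.

The event $\max_j|v_j|>e^s$ has probability at most $2Kt\exp(-e^{2s})$. Outside it, obtain $w_j$ by rounding $v_j$ toward zero on the grid $\{0\}\cup\{\pm e^{-s}(1+\eta)^k:k\ge0\}$. There are $O(s^K)$ possible vectors $w$. Each coordinate satisfies $|w_j-v_j|\le\eta|v_j|$, or else $w_j=0$ and $T_jv_j^2\le1$. Thus $\log M_w\ge(1-\eta^2)Z_t(\theta^*)-K$. Markov's inequality and a union bound prove the claim for any $\gamma\in(1,(1-\eta^2)\alpha)$. ∎

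## B Proofs of Section 3

### B.1 Analysis of Algorithm 1

We treat both clocks together. Let $k(t)$ be the last target that is due in round $t$. We require the following of every model's plan, in every round.

- **(P1)** If $k\le k(t)$ and $z_i^k>z_i^{k-1}$, then $D_i^\circ(z^k)\le\alpha\sigma_t$. When all targets are due from the start, $D_i$ may replace $D_i^\circ$.
- **(P2)** $G(z^{k(t)})\ge\sigma_t$ and $\|z^{k(t)}\|_\infty\le B_0s_t$.

**Lemma 4.** *Assume (P1) and (P2). There is a constant $B$, depending only on $\Theta$, $\alpha$ and $B_0$, such that for $s_0\ge B$,*

$$
R_n\le\mathbb E\langle\Delta,z^{k(n)}\rangle+B\sqrt{s_0}+Bs_n\,\mathbb P\{Y>s_0^{1/10}\},
$$

*where $z$ is the plan of $\theta^*$.*

*Proof.* Let $E:=\{Y\le s_0^{1/10}\}$. For large $s_0$, on $E$ we have $\nu_t\le s_t^{1/5}$ in every round.

**1) On $E$, the algorithm follows the correct plan.** During the warm-up, $D(T(t-1),\theta)=O(q)$ for every model, so every arm is active by (1). At its end, the squared estimation errors are $O(s_0^{1/5}/q)$, and therefore $\hat\theta=\theta^*$.

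Suppose that step 2 requests arm $i$ for target $k$. Then $z^{k-1}\le N(t-1)\le z^k+q$ coordinatewise, and $z_i^k>z_i^{k-1}$. Let $\theta\in\Theta_i^*$ attain the minimum in (P1). Either $\Gamma_{i^*}(\theta)=0$, or all targets were due from the start and $i^*$ has only $q$ pulls. In both cases, $D(T(t-1),\theta)\le\alpha\sigma_t+O(q)$. By (1),

$$
Z_t(\theta)\le\alpha s_t+O(s_t^{2/3})<\ell_t,
$$

so $i$ is active.

In step 3 we have $N(t-1)\ge z^{k(t)}$. By (P2) and (2), every $\theta\in\Lambda$ satisfies

$$
\mathcal L_{t-1}(\theta^*,\theta)\ge\sigma_t-2\sqrt{s_t^{1/5}\sigma_t}\ge s_t+s_t^{2/3}.
$$

Also $Z_t(\theta^*)\le\nu_t<\ell_t$, so the test passes. Recovery never starts, and $\langle\Delta,T(n)\rangle\le\langle\Delta,z^{k(n)}\rangle+O(q)$.

**2) Outside $E$, the regret remains logarithmic.** Call round $t$ *exceptional* if $Z_t(\theta^*)\ge\ell_t$, or if $\mathcal L_{t-1}(\theta,\theta^*)\ge s_t+s_t^{2/3}$ for some $\theta$. By Lemma 3 and Markov's inequality, the expected number of exceptional rounds is at most

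$$
\sum_{t\le n}\Big(ce^{-\gamma s_t}+|\Theta|e^{-s_t-s_t^{2/3}}\Big)=O(1)
$$

for either clock.

On every sample path, the other rounds contain only $O(s_n)$ sub-optimal pulls:

- Steps 1 and 2 make $O(s_n)$ pulls by (P2), whichever plan is loaded.
- Suppose that step 3 pulls $i\ne i^*$ in a non-exceptional round. Then $\theta^*\notin\Lambda(\hat\theta)$, so $\Gamma_i(\hat\theta)>0$. Both $Z_t(\hat\theta)$ and $Z_t(\theta^*)$ are below $\ell_t$, so $T_i(t-1)\le4\ell_t/\Gamma_i^2(\hat\theta)$.
- In a non-exceptional recovery round, $i^*$ is active and its index is at least its mean. A sub-optimal arm $i$ is pulled only if $T_i(t-1)\le4\ell_t/\Delta_i^2$.

The contribution of $E^c$ to the regret is therefore $O(1)+O(s_n)\mathbb P(E^c)$. ∎

### B.2 Proof of Theorem 1

**Upper bound.** Algorithm 1 pulls only active arms by construction. The known-horizon plans satisfy (P1) and (P2) by Definition 2, and $\langle\Delta,z^{k(n)}\rangle=H_\alpha\sigma_n$. Since $s_0=\log n\to\infty$, Lemma 4 gives $R_n\le(H_\alpha+o(1))\log n$.

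**Lower bound.** Fix $\beta>\alpha$ and $\delta\in(0,1)$, and let $x:=N(n)/((1-\delta)\log n)$. List the sub-optimal arms that were pulled as $i_1,\dots,i_m$, in increasing order of their last pull times $\tau_1<\dots<\tau_m$. At time $\tau_k$, the first $k$ arms have their final counts, so

$$
T(\tau_k)\ge(1-\delta)(\log n)\,x^{(k)}.
$$

By Lemmas 1(a) and 2, with probability tending to one, $x$ is $\beta/(1-\delta)$-orderable and $G(x)\ge1$. Hence

$$
\liminf_n R_n/\log n\ge(1-\delta)H_{\beta/(1-\delta)}.
$$

It remains to check that $H$ is right-continuous. Minimizers at levels decreasing to $\alpha$ are bounded, because all sub-optimal arms have positive gaps. Along a subsequence they share one list and converge, and their limit is feasible at level $\alpha$. Letting $\delta\downarrow0$ and $\beta\downarrow\alpha$ concludes. ∎

## C Proofs of Section 4

We first express the cost of a cycle as an average. For an extended cycle and $\sigma>0$, let $f(\sigma):=\langle\Delta,x^k\rangle$, where $k$ is the first index with $G(x^k)>\sigma$.

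**Lemma 5.** *For all $\sigma>0$, $\int_0^1\rho^uf(\rho^{-u}\sigma)\,du=J\sigma$. Equivalently, $J$ is the mean of the periodic function $u\mapsto e^{-u}f(e^u)$.*

*Proof.* By telescoping, $f(\sigma)=\sum_{k\in\mathbb Z}\langle\Delta,x^k-x^{k-1}\rangle\mathbb 1\{G(x^{k-1})\le\sigma\}$. Grouping the indices modulo $m$, the integral equals

$$
\sum_{k=1}^m\langle\Delta,x^k-x^{k-1}\rangle\int_{\mathbb R}\rho^u\,\mathbb 1\{\rho^uG(x^{k-1})\le\sigma\}\,du=J\sigma.\qquad∎
$$

### C.1 Proof of Theorem 2: Lower Bound

The normalized counts stay in a bounded set, so they must nearly repeat. We turn each near-repetition into an exact cycle.

Fix $\beta>\alpha$. Let $\kappa$ be a common Lipschitz constant, in the maximum norm, of $G$ and the finite functions $D_i^\circ$. Take $\delta>0$ so small that $\delta':=(1+2\kappa)\delta$ satisfies $\alpha+\delta'\le\beta(1-\delta')$. Define

$$
t_r:=2^{2^r}\quad(r\ge1),\qquad \Sigma(u,v):=\sum_{u<t\le v}\frac{\Delta_{I_t}}{\log t}.
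$$

**1) A good event.** Fix an integer $h$. Let $E_a$ be the event that the conclusions of Lemma 1(b), with constant $\alpha+\delta$, hold for all $t\ge t_a$, and that

$$
G(N(t-1))\ge(1-\delta)\log t\qquad\text{for all }t_a<t\le t_{a+h}.\tag{3}
$$

Then $\mathbb P(E_a)\to1$ as $a\to\infty$. To obtain (3), apply Lemma 2 with $\delta/3$ at the times $\lfloor t_a^{(1+\delta/3)^j}\rfloor$ in this range, and use monotonicity between them. The number of these times does not grow with $a$.

On $E_a$, the points $N(t_r)/\log t_r$, for $a\le r\le a+h$, lie in a fixed box. Partition the box into $P$ cells of diameter at most $\delta$ in the maximum norm. The number $P$ depends on neither $a$ nor $h$.

**2) Closing a cycle.** Suppose that $E_a$ holds and that the points for $u=t_r<v=t_{r'}$ share a cell. With $\rho:=\log v/\log u\ge2$,

$$
\|N(v)/\rho-N(u)\|_\infty\le\delta\log u.\tag{4}
$$

Define allocations $y^u,\dots,y^v$ as follows. If arm $i$ is not pulled in $(u,v]$, set $y_i^t:=0$. Otherwise, set $y_i^t:=N_i(v)/\rho$ before its first pull in that interval, and $y_i^t:=\max\{N_i(v)/\rho,N_i(t)\}$ from that pull on.

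The sequence is nondecreasing and $y^v=\rho y^u$. Coordinate $i$ can increase at step $t$ only if $I_t=i$. For an arm that is not pulled, (4) gives $N_i(u)\le2\delta\log u$. For the other arms, (4) gives $|y_i^t-N_i(t)|\le\delta\log u$. Thus $\|y^t-N(t)\|_\infty\le2\delta\log u$ throughout. It follows that

$$
G(y^{t-1})\ge(1-\delta')\log t,\qquad
y_i^t>y_i^{t-1}\ \Longrightarrow\ D_i^\circ(y^t)\le(\alpha+\delta')\log t.
$$

So $(y^t)$ is a $\beta$-cycle. Since near-repetitions occur on $E_a$ once $h\ge P$, this also shows that $A_\beta<\infty$.

Each increment of $y_i$ is at most the corresponding increment of $N_i$, except at the first pull, where the excess is at most $\delta\log u$. Hence

$$
(1-\delta')A_\beta\log\rho\le\Sigma(u,v)+\delta\|\Delta\|_1.
$$

Using $\log\rho>1/2$, we obtain

$$
\Sigma(u,v)\ge\lambda\,(r'-r)\log2,\qquad \lambda:=\big[(1-\delta')A_\beta-2\delta\|\Delta\|_1\big]_+ .\tag{5}
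$$

**3) Covering the window.** Start at index $a$. Jump to the last index up to $a+h$ whose point is in the current cell, advance by one, and repeat. No cell is used twice, so the jumps cover all but at most $P$ of the $h$ unit intervals. By (5), $\Sigma(t_a,t_{a+h})\ge\lambda(h-P)\log2$ on $E_a$.

**4) Taking expectations.** Suppose that $R_t\le c\log t$ for all large $t$. Summation by parts gives, for large $u$,

$$
\mathbb E\,\Sigma(u,v)\le c+c\sum_{u<t<v}\Big(1-\frac{\log t}{\log(t+1)}\Big)\le c\Big(1+\log\frac{\log v}{\log u}\Big).
$$

Letting $a\to\infty$ yields $c(1+h\log2)\ge\lambda(h-P)\log2$. Now let $h\to\infty$, then $\delta\downarrow0$, and finally $\beta\downarrow\alpha$. We get $c\ge A_{\alpha+}$. ∎

### C.2 Proof of Theorem 2: Upper Bound

Take $\alpha'\in(1,\alpha)$. The recovery rule alone, run at level $\alpha'$, has logarithmic regret by part 2 of the proof of Lemma 4. Applying Section C.1 to this strategy, with $\beta=\alpha$, shows that $\alpha$-cycles exist. For each model with $\Lambda\ne\emptyset$, choose one with $J\le A_\alpha+\epsilon/2$.

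We check (P1) and (P2) for large $t_0$. If $k\ge2$ is due and raises arm $i$, then $D_i^\circ(z^k)\le\alpha r_k\le\alpha\sigma_t$. Every arm in the support of $z^1$ is raised somewhere in the cycle, so $D_i^\circ(z^1)$ is bounded independently of $t_0$. This proves (P1).

The first target is due immediately, and $G(z^{k(t)})=r_{k(t)+1}>\sigma_t$. The ratios $\|z^k\|_\infty/r_k$ are periodic in $k$ and do not depend on $U$ or $t_0$. This proves (P2).

Finally, $\langle\Delta,z^{k(n)}\rangle=\rho^Uf(\rho^{-U}\sigma_n)$, which has expectation $J\sigma_n$ by Lemma 5. Lemma 4 gives

$$
\limsup_nR_n/\log n\le J+B\,\mathbb P\{Y>(\log t_0)^{1/10}\}.
$$

For an empty plan the same holds with $J=0$. The last term is below $\epsilon/2$ for large $t_0$. ∎

### C.3 Proof of Proposition 1

Let $X$ be the limit. Lemma 2 gives $G(X)\ge1$ almost surely. Fix $\rho>1$ and $\beta>\alpha$. Along a subsequence, almost surely,

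$$
N(n)/\log n\to X\qquad\text{and}\qquad N(\lceil n^\rho\rceil)/\log n\to\rho X.
$$

If $X_i>0$, then for all large $n$ in this subsequence, arm $i$ is pulled in $(n,\lceil n^\rho\rceil]$. Lemma 1(b) and monotonicity give $D_i^\circ(N(n))\le\beta\log\lceil n^\rho\rceil$, and hence $D_i^\circ(X)\le\beta\rho$. Letting $\rho\downarrow1$ and $\beta\downarrow\alpha$ shows that $X$ is almost surely feasible for $S_\alpha$. Fatou's lemma concludes. ∎

## D Proof of Theorem 3

### D.1 Construction

For each variable of $y$ and of $y'$, add to $\phi$ the clause consisting of that variable and its negation. This does not change the graph. Indices $r$ are taken modulo 3.

The arms are:

- the optimal arm, a *pace* arm $\mathsf p$ and an *expensive* arm $\mathsf e$;
- three *release* arms $\mathsf w_r$;
- three *registers*, each with one arm for each of the $2d$ literals on $d$ variables.

Release arms and literal arms are called *switches*. Each switch $i$ has a *blocker* $b(i)$. The blocker of $\mathsf w_r$ is $\mathsf w_{r+1}$, and the blocker of a literal is the complementary literal in the same register.

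For a clause $\chi$, let $\chi_r$ be the set of arms obtained by reading $y$ in register $r$ and $y'$ in register $r+1$. We call the family of these sets *link $r$*.

Let $\delta\le1/4$ be a power of $1/4$ with $(1+\delta)(1+2\delta)\le\alpha$. Let $L$ be the least power of 4 exceeding $2K\beta/\delta$. Put $L_j:=L$ for literal arms and $L_j:=L^2$ for release arms, and set

$$
Q:=L^4/\delta,\qquad \Xi:=\beta(2Q\beta)^{2^d+1}.
$$

Let $\epsilon$ be a power of $1/2$ with $1/\epsilon\ge8MK\log(2\beta\Xi)$. Since $\log\Xi=O(2^d\log(Q\beta))$, polynomially many bits suffice.

In $\theta^*$, the optimal arm has mean $0$, arm $\mathsf e$ has mean $-\epsilon/2$, and all other arms have mean $-1/2$. Each remaining model is specified by an arm $i$ and a linear form $\sum_jg_jx_j$. It raises the mean of $i$ by $\sqrt{g_i}$ and lowers the mean of each $j\neq i$ by $\sqrt{g_j}$.

| One model for | Arm $i$ | Form $\mathrm{KL}(x,\theta)$ |
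|---|---|---|
| the pace arm | $\mathsf p$ | $x_{\mathsf p}$ |
| each switch $i$ | $i$ | $x_i+x_{\mathsf p}+L_{b(i)}x_{b(i)}$ |
| each clause $\chi$ and each $r$ | $\mathsf e$ | $\epsilon^2x_{\mathsf e}+\delta^{-1}\big(Lx_{\mathsf w_r}+\sum_{j\in\chi_r}x_j\big)$ |
| each $r$ | $\mathsf e$ | $\epsilon^2x_{\mathsf e}+Qx_{\mathsf w_r}$ |

All means are rational. Each of these models is confusing and has $i$ as its unique optimal arm. Setting every sub-optimal coordinate to one gives $G\ge1$, so $C\le K$. Below we use only that $D(x,\theta)$ lies between the largest term of the form and its sum, which holds for both norms.

### D.2 Upper Bounds

**An edge gives $H_\alpha\le K$.** Let $(y,y')$ be an edge. Set $x_{\mathsf p}=1$, $x_{\mathsf w_0}=\delta/L^4$ and $x_{\mathsf w_1}=x_{\mathsf w_2}=\delta$. Give weight $\delta$ to the true literals of $y$ in register 0 and to those of $y'$ in register 1. All other weights are zero.

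Every form is at least one. List the support as $\mathsf p,\mathsf w_0,\mathsf w_1,\mathsf w_2$, followed by the literals. When a switch is listed, its blocker has weight zero, except that the blocker of $\mathsf w_2$ contributes $\delta/L^2$. Thus $x$ is $(1+2\delta)$-orderable, and its cost is at most $K$.

**A cycle gives $A_\alpha\le K$.** Let $(y^t)_{t\in\mathbb Z}$ be a periodic walk, with period a multiple of three. Let $V_t$ be the set of true literals of $y^t$ in register $t\bmod3$. Define *stages*

$$
F_{2t}:=\{\mathsf w_t\}\cup V_{t+1}\cup V_{t+2},\qquad F_{2t+1}:=F_{2t}\cup V_{t+3}.
$$

Choose an integer $h$ with $\gamma:=L^{1/h}\le1+\delta$. Stage $j$ consists of the steps $jh<k\le(j+1)h$. Set $x_{\mathsf p}^k:=\gamma^k$ and $x_{\mathsf e}^k:=0$. For a switch $i$, set $x_i^k:=\delta\gamma^{k'}$, where $k'\le k$ is the latest step whose stage contains $i$. If there is no such step, set $x_i^k:=0$. The sequence is nondecreasing and periodic up to scaling.

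We claim that $G(x^k)=\gamma^k$. The pace form equals $\gamma^k$, and the switch forms are at least as large. Consider the clause forms in stages $2t$ and $2t+1$.

- In link $t$, the term of $\mathsf w_t$ is at least $\gamma^k$.
- In link $t+1$, every clause meets $V_{t+1}\cup V_{t+2}$.
- In link $t+2$ and stage $2t+1$, every clause meets $V_{t+2}\cup V_{t+3}$.
- In link $t+2$ and stage $2t$, the arm $\mathsf w_{t+2}=\mathsf w_{t-1}$ belongs to the preceding stage, so its weight is at least $\delta\gamma^k/L$.

Each release arm is absent for only four consecutive stages. Its weight is therefore always at least $\delta\gamma^k/L^4=\gamma^k/Q$. This proves the claim.

Next we check the cycle condition. Register $t\bmod 3$ is absent from stage $2t$, which separates the stages containing $V_t$ from those containing $V_{t+3}$. So if a literal belongs to stage $j$, its blocker is absent from stages $j$ and $j-1$. If a release arm belongs to stage $j$, its blocker is absent from stages $j$, $j-1$ and $j-2$. In both cases, $L_{b(i)}x_{b(i)}^k\le\delta\gamma^k$. Every raised arm, including $\mathsf p$, thus satisfies

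$$
D_i^\circ(x^k)\le(1+2\delta)\gamma^k\le\alpha\,G(x^{k-1}).
$$

We have an $\alpha$-cycle with $f(\sigma)\le K\gamma\sigma/2\le K\sigma$. Lemma 5 gives $J\le K$.

### D.3 Lower Bounds

Let $x$ be an allocation with $G(x)>0$. We use three terms.

- $x$ is *cheap* if $\epsilon^2x_{\mathsf e}\le G(x)/2$.
- A switch $j$ is *cold* at $x$ if $L_jx_j\le\beta G(x)$, and *warm* otherwise.
- $x$ is *coherent* if no two complementary literals of a register are both warm.

An allocation that is not cheap satisfies

$$
\langle\Delta,x\rangle\ge G(x)/(4\epsilon)\ge MK\,G(x).\tag{6}
$$

**Lemma 6.** *Suppose that $x$ is cheap and coherent and that $\mathsf w_r$ is cold. Then registers $r$ and $r+1$ have exactly one warm literal per variable, and the two assignments so defined form an edge.*

*Proof.* If all arms of some $\chi_r$ were cold, its form would be at most

$$
\frac{G(x)}2+\frac{K\beta\,G(x)}{L\delta}<G(x),
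$$

contradicting the definition of $G$. So every clause of link $r$ contains a warm literal. The added clauses and coherence give exactly one warm literal per variable. ∎

**No edge gives $H_\beta\ge MK$.** Let $x$ be $\beta$-orderable with $G(x)\ge1$. Unlisted switches are cold. If a blocker is listed before the switch it blocks, it is also cold. Hence $x$ is coherent, and at least one release arm is cold. By Lemma 6, $x$ is not cheap, and (6) applies.

**No closed walk of length three gives $S_\beta\ge MK$.** Let $x$ be feasible for $S_\beta$. The blocker of every switch in its support is cold, so $x$ is coherent. If $x$ were cheap, the last row of the table would put all three release arms in its support, and all three would be cold. Lemma 6 would then give a closed walk of length three. So (6) applies.

**No cycle gives $A_\beta\ge MK$.** Let $(x^k)_{k\in\mathbb Z}$ be an extended $\beta$-cycle, and write $G_k:=G(x^k)$. Every nonzero coordinate is raised in each period. We record four facts.

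1. If step $k$ raises a switch, its blocker is cold at both $x^{k-1}$ and $x^k$. A cold switch stays cold until it is raised, because $G_k$ is nondecreasing.
2. Every $x^k$ is coherent. Apply fact 1 to the latest step that raised either of two complementary literals.
3. If exactly one literal of a complementary pair is warm at $x^{k-1}$, and exactly one at $x^k$, it is the same literal. Otherwise step $k$ would raise a literal whose blocker is warm at $x^{k-1}$.
4. If $j$ is a switch or $\mathsf p$, then $x_j^k\le\beta G_{k-1}$, by the cycle condition at its latest raise. In particular, $G_k\le x_{\mathsf p}^k\le\beta G_{k-1}$.

We claim that for every $k_0$ there is an index $k\ge k_0$ such that $G_k\le\Xi G_{k_0}$ and $x^k$ is not cheap. Suppose otherwise.

For $t=1,\dots,2^d+1$, let $k_t$ be the first index $k\ge k_{t-1}$ such that step $k+1$ raises $\mathsf w_t$. We show inductively that $k_t$ exists and that $G_{k_t}\le2Q\beta G_{k_{t-1}}$. Let $k'$ be the first index with $G_{k'}>2Q\beta G_{k_{t-1}}$. By fact 4 and the inductive hypothesis, $G_{k'}\le\Xi G_{k_0}$, so $x^{k'}$ is cheap. The last row of the table and fact 4 give

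$$
x_{\mathsf w_t}^{k'}\ge\frac{G_{k'}}{2Q}>\beta G_{k_{t-1}}\ge x_{\mathsf w_t}^{k_{t-1}}.
$$

So $\mathsf w_t$ is raised at a step in $(k_{t-1},k']$. Hence $k_t<k'$, which completes the induction.

By fact 1, $\mathsf w_{t+1}$ is cold at every index in $[k_t,k_{t+1}]$. By Lemma 6 and facts 2 and 3, registers $t+1$ and $t+2$ hold fixed assignments throughout this interval, and these form an edge. Consecutive intervals share an endpoint and a register, so the edges form a walk of length $2^d$. Such a walk repeats a vertex. This contradicts acyclicity and proves the claim.

Now fix $\sigma>0$, and let $k_0$ be the first index with $G_{k_0}>\sigma$. Then $G_{k_0}\le\beta\sigma$. The claim gives a non-cheap $x^k$ with $[G_k,2G_k]\subseteq[\sigma,2\beta\Xi\sigma]$. By (6), $f\ge G_k/(4\epsilon)$ on $[G_k,2G_k]$, so

$$
\int_\sigma^{2\beta\Xi\sigma}\frac{f(s)}{s^2}\,ds\ge\frac1{8\epsilon}.
$$

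Thus $e^{-u}f(e^u)$ has integral at least $1/(8\epsilon)$ over every interval of length $\log(2\beta\Xi)$. By Lemma 5,

$$
J\ge\frac1{8\epsilon\log(2\beta\Xi)}\ge MK.\qquad∎
$$
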